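# Exact Certificates at Noisy Inputs: Fitting a Ball in Polynomial Time for Networks of Bounded Path Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a randomized algorithm that computes the exact $\ell_p$ pointwise robustness of a ReLU network, for $1<p\le 2$, and bound its running time when the input carries Gaussian noise. The weights are arbitrary and are not perturbed. The time is $e^{O(\kappa)}$ times a fixed polynomial in the size of the network and the number of digits requested, for any dimension, width and depth. Here $\kappa$ is the ratio of the robustness to the noise per coordinate, multiplied by the ratio of the path norm to the slope of the margin. For $p=1$ and for every $p>2$, the problem is NP-hard at constant $\kappa$. For $p=2$, our exponent is optimal under Gap-ETH, and the path norm cannot be replaced by the product of the spectral norms. The algorithm comes from a general theorem in global optimization: the proximal problem of a difference of convex functions can be solved at a Gaussian point in time exponential only in the Gaussian width of the subgradients.

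## 1 Introduction

We study the cost of computing the distance from an input $z\in\mathbb R^n$ to the nearest adversarial example of a ReLU classifier $f$. Let $i$ be the label of $z$, and define the margins $g_j=f_i-f_j$ and $g=\min_{j\ne i}g_j$. Counting ties as errors, the pointwise robustness is
$$\rho(z)=\inf\{\|x-z\|_p : g(x)\le 0\}.\tag{1}$$

Computing $\rho$ is NP-hard in general [17, 28]. Jordan, Lewis and Dimakis [16] compute it with GeoCert, which grows a ball through the linear regions of the network. They report that their $\ell_1$-regularized networks behave far better than the worst case. This raises the question of whether small weights make exact verification tractable. A count of linear regions cannot show that they do. For the margin $5-x_0+\frac1n\sum_{k\ge1}|x_k|$, the robustness ball of a typical standard Gaussian input meets $2^{\Omega(n^{2/3})}$ regions. Small weights alone are not enough either, because a hard instance can be scaled down and placed next to $z$.

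We prove that small weights are enough once the input is noisy. Let the network have path norm $B$, and let $z$ be an arbitrary point plus Gaussian noise of standard deviation $\sigma$ in each coordinate. Suppose the margin grows at rate at least $s$ with the distance from the decision boundary. For fixed $1<p\le2$, we compute $b$ binary digits of $\rho$ in time
$$e^{O(\kappa)}\cdot\frac{\operatorname{poly}(\text{size},b)}{\varepsilon^2},\qquad\text{for any bound }\ \kappa\ge\frac{\rho}{\sigma}\cdot\frac{B}{s},$$
outside a set of inputs of probability $\varepsilon$. For $p=2$ we obtain a nearest adversarial example itself. The noise is used only to bound the running time: on every input, the reported bounds are correct with overwhelming probability over the algorithm's coins.

The underlying problem is to minimize a strongly convex function centered at $z$ plus a difference of two convex functions. We search over convex *cells* on which the difference is affine up to an error $\eta$, and we halve $\eta$ in each round. The main theorem bounds the expected number of disjoint cells that contain a nearly optimal point. The bound depends on neither $\eta$ nor the dimension, so every further digit costs about as much as the first.

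Our contributions are the following.

- We prove a dimension-free packing bound for nearly optimal cells, and derive a global minimization algorithm for differences of convex functions (Section 3).
- We obtain a complete verifier that improves its lower bound until it is tight, with a smoothed polynomial running time at bounded $\kappa$ (Section 4).
- We show that $1<p\le2$ is exactly the range in which this is possible. For $p=2$ we show that the exponent is optimal and that no hypothesis can be dropped (Section 5).

## 2 Related Work

**Complete Verifiers:** SMT solvers [17], mixed integer programs [27] and GeoCert [16] take exponential time in the worst case. Enumerating regions is polynomial for shallow networks of fixed input dimension [12], but verification is W[1]-hard in that dimension [13]. Soltanalian [25] shows that Gaussian noise on all parameters leaves verification over a box hard. We know of no earlier polynomial bound for exact verification that allows worst-case weights under a norm constraint, with unbounded dimension, width and depth. From [16] we take the idea of a search guided by distance plus a multiple of the margin. Our potential has the form of the Carlini–Wagner objective [6].

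**Incomplete Verifiers:** Lipschitz bounds and convex relaxations [28, 10] are fast but can be loose. Randomized smoothing [7] also uses Gaussian noise and gives a probabilistic guarantee. It bounds the robustness of a modified classifier from below, whereas we compute the robustness of the given one.

**Smoothed Analysis and Convex Geometry:** We use smoothed analysis [26], with a polynomial tail bound on the running time as in [4]. The closest algorithmic result that we know is that of Kelner and Nikolova [18], for quasi-concave minimization of constant rank. Our functions may have full rank. Our cells are a version of Macbeath regions [21, 11]. Counting such regions by charging them to dual volumes is familiar from polytope approximation [1, 2], where the constants are exponential in the dimension. We avoid that loss by using the Wills functional [14, 22], Mourtada's contraction theorem [23], and the inequality behind the B-theorem [8].

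## 3 Minimizing a Difference of Convex Functions

**Notations and Assumptions.** We write $|\cdot|$ for the Euclidean norm, $\gamma_a$ for the density of $\mathcal N(0,a^2I)$, and $\xi$ for a standard Gaussian vector. The letter $C$ denotes absolute constants. We minimize the potential
$$\phi_z(x)=N(x-z)+h(x),\qquad h=h_1-h_2,$$
over $\mathbb R^n$, and write $\phi^*$ for its minimum. We assume that:

- $N\ge0$, $N(0)=0$, and $N-\frac12|\cdot|^2$ is finite and convex;
- $h_1,h_2$ are convex, and all their subgradients lie in a compact convex set $K=-K$ of radius at most $R$.

The size of a bounded set $A$ is measured by its *Wills functional*
$$\mathcal W(A)=\int\sup_{v\in A}\gamma_1(y-v)\,dy .$$
McMullen's inequality [22] bounds it by the Gaussian width $w(K)=\mathbb E\sup_{v\in K}\langle v,\xi\rangle$. Enclosing $K$ in a cube gives a second bound:
$$\mathcal W(K)\le e^{w(K)},\qquad \mathcal W(K)\le(1+R)^{\dim K}.\tag{2}$$

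A *step* is a real arithmetic operation, a random draw, an evaluation of one of the given functions or a subgradient, or the solution of an explicit convex program of polynomial size. Finite precision is discussed in Appendix D.

**Cells:** Let $\psi=h_1+h_2$. The second difference
$$D_x(\delta)=\psi(x+\delta)+\psi(x-\delta)-2\psi(x)$$
is even and convex in $\delta$, and it controls how far $h$ is from affine near $x$.

**Definition 1.** At level $\eta>0$, let
$$\|\delta\|_{x,\eta}=\inf\{r>0: D_x(\delta/r)\le\eta\}.$$
This is a seminorm, written $\|\delta\|_x$ when the level is clear. Fix $c=1/500$. The **cell** of $x$ is $\{x+\delta:\|\delta\|_x\le c\}$.

**Lemma 3.1.**

1. We have $\|\delta\|_{x,\eta/2}\le2\|\delta\|_{x,\eta}$, $\ \|\delta\|_x\le4R|\delta|/\eta$, and $D_x(\delta)\ge\eta(\|\delta\|_x-1)$.
2. If $\|\delta\|_x\le1$ and $v_k\in\partial h_k(x)$, then $|h(x+\delta)-h(x)-\langle v_1-v_2,\delta\rangle|\le D_x(\delta)\le\eta\|\delta\|_x$.
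3. If $\|y-x\|_x\le1/5$, then $\frac12\|\cdot\|_x\le\|\cdot\|_y\le2\|\cdot\|_x$.

To explore the surroundings of $x$, we sample from the log-concave distribution
$$\nu_{x,t}(d\delta)\ \propto\ \exp\Big(-\frac{t|\delta|^2}{2\eta}-t\|\delta\|_x\Big)\,d\delta .$$

**Definition 2.** A number $t\in\{1,2,4,\dots\}$ is **balanced** at $x$ if $\nu_{x,t}(\|\delta\|_x\le c)\ge\frac12$, and either $t=1$ or $\nu_{x,t/2}(\|\delta\|_x\le c)\le\frac34$.

A balanced $t$ acts as the local dimension of the problem, in that refining the search near $x$ takes about $e^{5t}$ samples. The next theorem shows that nearly optimal cells are few, and that expensive ones are rare enough to pay for themselves.

**Theorem 3.2.** Fix $\eta$ and $t$. There is a measurable function $n_{\eta,t}(z)$ with the following properties.

1. Any set of points with disjoint cells, at each of which $\phi_z\le\phi^*+\eta$ and $t$ is balanced, has at most $n_{\eta,t}(z)$ elements.
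2. For all $\bar z$ and $\sigma$, if $z\sim\mathcal N(\bar z,\sigma^2I)$ then
$$\mathbb E\,n_{\eta,t}(z)\le Ce^{-6t}\,\mathcal W(CK/\sigma)^2 .$$

The proof is in Appendix C.

**Searching over Cells:** The algorithm keeps a list of nearly optimal points with disjoint cells. It is not told $\bar z$ or $\sigma$. The integer $\ell$ controls its failure probability.

> **Algorithm 1.** Start with the list $\{z\}$ and $\eta=1+80R^2$. While $\eta>2^{-b}$, do the following.
>
> 1. **Sample.** For each listed $x$, find a balanced $t$ by testing $t=1,2,4,\dots$ on random samples. Draw $\lceil4\ell e^{5t}\rceil$ points $y=x+\delta$ with $\delta\sim\nu_{x,t}$.
> 2. **Halve** $\eta$. All seminorms below are at the new level.
> 3. **Recenter.** For each $y$, choose $v_k\in\partial h_k(y)$. Minimize $N(x-z)+\langle v_1-v_2,x\rangle$ subject to $\|x-y\|_y\le8c$. Call the minimizer a candidate.
> 4. **Prune.** Delete the candidates whose potential exceeds that of the best candidate by more than $\eta/2$.
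> 5. **Thin.** Scan the remaining candidates. Put $x$ on the new list unless $\|x-x'\|_x\le5c$ for some $x'$ already on it.
>
> Return any listed point.

**Theorem 3.3.** Let $\ell$ be a suitable polynomial in $n$, $b$ and $\log(2+R)$. There is a function $X(z)$ such that, for every $z$, with probability at least $1-2^{-b}$, Algorithm 1 returns a point with $\phi_z\le\phi^*+2^{-b}$ within $X(z)^2$ steps. If $z\sim\mathcal N(\bar z,\sigma^2I)$, then
$$\mathbb E\,X(z)\le\mathcal W(CK/\sigma)^2\operatorname{poly}(n,b,\log(2+R)).$$

By (2) and Markov's inequality, the running time is $e^{O(w(K)/\sigma)}\operatorname{poly}/\varepsilon^2$ outside a set of inputs of probability $\varepsilon$. The proof is in Appendix D.

## 4 Piecewise Linear Neural Networks

Let $f$ be a feedforward ReLU network with weight matrices $W_1,\dots,W_L$ and arbitrary biases. All parameters are rational, with total bit length $S$. The input domain is $\mathbb R^n$.

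Let $w_k$ be the $k$th row of $W_1$. A path from first-layer neuron $k$ to a logit has weight $|w_k|$ times the product of the absolute values of the later weights along it. The *path norm* $B$ is the largest total weight of the paths into one logit; compare [24]. We have $B\le\prod_l\|W_l\|_F$, so weight decay and $\ell_1$ regularization both control $B$.

The following decomposition is that of [29]. What matters here is that its size does not grow with depth.

**Lemma 4.1.** Each function $\max(g_j,0)$ is a difference of two convex functions whose values and subgradients are computable in polynomial time. Their subgradients lie in a symmetric compact convex set with radius and Gaussian width at most $2B$, and dimension at most $\operatorname{rank}W_1$.

For $\lambda>0$ define
$$\Phi_\lambda(x)=\tfrac12\|x-z\|_p^2+\lambda\max(g(x),0).$$
The number $\sqrt{2\min\Phi_\lambda}$ is a lower bound on $\rho$ that increases with $\lambda$. It equals $\rho$ exactly when $\lambda$ is at least
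$$\lambda^*(z)=\sup_{\|x-z\|_p<\rho}\frac{\rho^2-\|x-z\|_p^2}{2g(x)} .$$
Our verifier minimizes $\Phi_\lambda$ with Algorithm 1. It doubles $\lambda$ until it finds an adversarial example that matches the lower bound.

**Theorem 4.2.** Fix $1<p\le2$. There is a randomized algorithm which, given $f$, $z$ and $b$, has the following properties.

1. For every $z$ with $0<\rho<\infty$, with probability at least $1-2^{-b}$, it reports a sequence of valid lower bounds on $\rho$ and then halts. It returns an adversarial example whose distance from $z$ is within $2^{-b}$ of the last bound.
2. Let $z\sim\mathcal N(\bar z,\sigma^2I)$, $\Lambda\ge2^{-b}$ and $0<\varepsilon<1$. With probability at least $1-\varepsilon-2^{-b}$, either $\lambda^*(z)>\Lambda$ or the algorithm halts within
$$\exp\Big(\frac{C\Lambda B}{(p-1)\sigma}\Big)\cdot\frac{\operatorname{poly}(S,b,\log(2+\Lambda))}{\varepsilon^2}$$
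steps. The exponential factor may be replaced by $\big(1+\frac{C\Lambda B}{(p-1)\sigma}\big)^{4\operatorname{rank}W_1}$.
3. Let $p=2$ and $b\ge\operatorname{poly}(S)+\log_2(2+1/(\sigma\varepsilon))$. For $z$ as in part 2, the probability of returning anything other than a nearest adversarial example is at most $\varepsilon+2^{-b}$.

Here $\lambda^*=\infty$ if $\rho=\infty$. Since $\bar z$ is arbitrary, the theorem covers every data distribution convolved with Gaussian noise. The time is polynomial whenever $\Lambda B/\sigma=O(\log S)$.

The parameter $\lambda^*$ is large only if the margin comes close to zero well inside the ball. A small random shift of the threshold makes this unlikely.

**Lemma 4.3.**

1. If $g(x)\ge s\cdot\operatorname{dist}_p(x,\{g\le0\})$ whenever $\|x-z\|_p<\rho$, then $\lambda^*\le\rho/s$.
2. For every network and input, the set of $\tau\ge0$ for which the margin $g-\tau$ has $\lambda^*>\Lambda$ has Lebesgue measure at most $\rho^2/\Lambda$.

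Part 1 gives the bound stated in the introduction. The proofs for this section are in Appendix E.

## 5 Limits on Speedups

Call a function $E$ *attainable* for $\ell_p$ if some randomized Turing machine, reading digits of $z$ on demand, satisfies part 1 and the main bound of part 2 of Theorem 4.2 with $E$ in place of the exponential factor.

Randomized Gap-ETH [9] asserts the following for some $\iota>0$. No randomized $2^{o(d)}$-time algorithm distinguishes satisfiable 3-CNF formulas with $d$ variables and $O(d)$ clauses from those in which every assignment falsifies an $\iota$ fraction of the clauses.

**Theorem 5.1.** The following hold already for networks with at most three hidden layers. Parts 1 to 4 assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

1. For $p=1$ and for each $2<p\le\infty$, no function of $\Lambda,B,\sigma$ is attainable.
2. For $p=2$, no function of $\Lambda,B,\sigma$ is attainable if the exception $\lambda^*>\Lambda$ is replaced by $\rho>\Lambda$.
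3. For $p=2$, no function of $\Lambda$, $\sigma$ and the product of the spectral norms of the $W_l$ is attainable.
4. For $p=2$, no function of $\Lambda$ and $B$ alone is attainable.
5. For $p=2$, under randomized Gap-ETH, $\exp(o(\Lambda B/\sigma))$ is not attainable.

The threshold at $p=2$ has a simple cause. A network of bounded path norm can oscillate with wavelength $r$ and amplitude about $r^2$. Moving a distance $r$ in an otherwise unused coordinate costs about $r^p$. For $p>2$, the adversary can therefore exploit arbitrarily fine oscillations wherever the input falls. The proofs are in Appendix F.

## 6 Conclusion

For $1<p\le2$, a network of bounded path norm cannot be hard to verify at most noisy inputs, unless its margin is ill-conditioned there. This holds for all weights, dimensions and depths, and even when the robustness ball meets exponentially many linear regions. For every other $p\ge1$ it fails.

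These are complexity results, and we report no experiments. The constant $C$ from our proof is far too large for practice, and many trained networks have large path norm. Our upper bounds on $\rho$ come with explicit adversarial examples, but our lower bounds rely on sampling. It would be valuable to derandomize them, and to handle box constraints on the input.

## A Further Discussion on Cells

Here we prove the three properties of the seminorms $\|\cdot\|_x$.

*Proof of Lemma 3.1.* The function $D_x$ is convex, vanishes at $0$, and is at most $4R|\delta|$. This gives part 1, and the bound $D_x(\delta)\le\eta\|\delta\|_x$ in part 2.

For the rest of part 2, let $e_k(\delta)=h_k(x+\delta)-h_k(x)-\langle v_k,\delta\rangle$. The four numbers $e_k(\pm\delta)$ are nonnegative and sum to $D_x(\delta)$. Hence $|e_1(\delta)-e_2(\delta)|\le D_x(\delta)$.

For part 3, let $y=x+ru$ with $\|u\|_x\le1$ and $0<r<1$. Subtract an affine function so that $\psi\ge\psi(x)=0$. Then $\psi(x+u)\le\eta$. If $\|\delta\|_x\le1$, convexity gives
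$$D_y((1-r)\delta)\le2r\psi(x+u)+(1-r)D_x(\delta)\le(1+r)\eta .$$
Thus $\|\cdot\|_y\le\frac{1+r}{1-r}\|\cdot\|_x$. For $r=1/5$ the factor is $3/2$, so $\|x-y\|_y\le3/10$. Exchanging $x$ and $y$ gives $\|\cdot\|_x\le\frac{13}{7}\|\cdot\|_y$. ∎

## B Gaussian Inequalities

### B.1 Known results

**(F1)** If $T$ is 1-Lipschitz, then $\mathcal W(T(A))\le\mathcal W(A)$ for every set $A$, convex or not [23, Theorem 4.1]. Directly from the definition, $\mathcal W$ is monotone, is independent of the ambient dimension, and satisfies $\mathcal W(A\times A)=\mathcal W(A)^2$.

**(F2)** If $A$ is compact and convex, then $\mathcal W(A-A)\le\mathcal W(4A)$. Indeed, $\mathcal W(A)=\sum_jV_j(A/\sqrt{2\pi})$, where the intrinsic volume $V_j$ is a multiple of the mean volume of a $j$-dimensional projection [14, 23]. The Rogers–Shephard inequality, applied to each projection, gives $V_j(A-A)\le4^jV_j(A)$.

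**(F3)** Let $Y$ have mean zero and density proportional to $e^{-V}\gamma_1$, with $V$ convex. Then
$$\mathbb E\,e^{\langle u,Y\rangle}\le e^{|u|^2/2},\qquad\operatorname{Var}|Y|^2\le2\,\mathbb E|Y|^2 .$$
The first inequality holds because every linear tilt of $Y$ has covariance at most $I$ [5]. The second is the case $q=|\cdot|^2$ of an inequality from [8]: for such densities, $\operatorname{Var}q(Y)\le\frac12\mathbb E|\nabla q(Y)|^2$ whenever $\mathbb E\nabla q(Y)=0$.

**(F4)** If $q\ge0$ is even, then
$$\int\gamma_a(\delta+e)\,q(\delta)\,d\delta\ge e^{-|e|^2/2a^2}\int\gamma_a(\delta)\,q(\delta)\,d\delta .$$
This follows by averaging over $\pm\delta$, as in the usual proof of the dual Sudakov inequality.

**(F5)** Let $Y$ have density proportional to $e^{-V}\gamma_1$, where $V$ is convex with subgradients in a symmetric compact convex set $K'$. Then $Y$ can be coupled with $\xi$ so that $Y-\xi\in K'$ almost surely.

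This is the standard synchronous coupling. For smooth $V$, run
$$dY_r=-(Y_r+\nabla V(Y_r))\,dr+\sqrt2\,d\mathsf B_r,\qquad d\xi_r=-\xi_r\,dr+\sqrt2\,d\mathsf B_r$$
from their stationary laws, with one Brownian motion $\mathsf B$. Then $Y_r-\xi_r\in e^{-r}(Y_0-\xi_0)+K'$. Take a weak limit as $r\to\infty$. The general case follows by mollifying $V$ and taking another weak limit.

### B.2 Symmetrization without loss in the dimension

For a Lipschitz convex function $V$ with $V(0)=0$, define
$$L_V(r)=-\log\min_u\mathbb E\exp\big(-V(r\xi)+\langle u,\xi\rangle\big).$$
The minimizer $u$ exists and is unique. It is the tilt that gives the weighted Gaussian measure mean zero. If $V$ is even, then $u=0$.

**Lemma B.1.** $L_V(r)$ is a smooth convex function of $\log r$.

*Proof.* We follow the computation of [8], with centering in place of symmetry. Let
$$G(\tau,u)=\log\int e^{-V(y)+\langle u,y\rangle}\gamma_{e^\tau}(y)\,dy,$$
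so that $-L_V(e^\tau)=\min_uG(\tau,u)$. The function $G$ is smooth, with positive definite Hessian in $u$. Hence the minimum is smooth in $\tau$, and its second derivative is at most $\partial_\tau^2G$ at the minimizer.

Differentiating gives $\partial_\tau^2G=\operatorname{Var}|Y|^2-2\mathbb E|Y|^2$, where $Y=e^{-\tau}y$ under the weighted measure. At the minimizer $Y$ has mean zero, so this is nonpositive by (F3). ∎

The next lemma is a Gaussian counterpart of the Milman–Pajor inequality [20]. A constant dilation takes the place of their factor $2^{-n}$.

**Lemma B.2.** $e^{-L_V(8)}\le\mathbb E\,e^{-V(\xi)-V(-\xi)}$.

*Proof.* Put $U=V(\sqrt2\,\cdot)$ and $L=L_U$. Adding a linear function to $V$ changes neither side. We may therefore assume that the density $e^{L(1)-U}\gamma_1$ is a probability density with mean zero. Let $X,X'$ be independent with this law, and let $Y=(X+X')/\sqrt2$. The density of $Y$ relative to $\gamma_1$ is $e^{2L(1)}G$, where
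$$G(y)=\mathbb E\exp\Big(-U\Big(\frac{y+\xi}{\sqrt2}\Big)-U\Big(\frac{y-\xi}{\sqrt2}\Big)\Big).$$
The right side of the lemma is $G(0)$.

Write $\mathrm{KL}$ for entropy relative to $\gamma_1$. By Prékopa's theorem $G$ is log-concave. Since $Y$ has mean zero, Jensen's inequality gives
$$\mathrm{KL}(Y)=2L(1)+\mathbb E\log G(Y)\le2L(1)+\log G(0).\tag{3}$$

For any mean-zero vector $Z$, the Gibbs variational principle gives
$$\mathrm{KL}(Z)\ge L(r)-\mathbb E\,U(rZ).$$
We apply this twice.

- Take $Z=Y$ and $r=1/\sqrt2$. By convexity, $\mathrm{KL}(Y)\ge L(1/\sqrt2)-\mathbb E\,U(X)$.
- Take $Z=X$ and $r=1/2$. Since $\mathrm{KL}(X)=L(1)-\mathbb E\,U(X)$ and $U(X/2)\le U(X)/2$, we get $\mathbb E\,U(X)\le2(L(1)-L(1/2))$.

Combining these with (3) and Lemma B.1,
$$\begin{aligned}-\log G(0)&\le L(1)+[L(1)-L(1/\sqrt2)]+2[L(1)-L(1/2)]\\&\le L(1)+\tfrac52L'(1)\log2\ \le\ L(2^{5/2})=L_V(8).\end{aligned}$$
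∎

## C Proof of the Packing Bound

We now prove Theorem 3.2. We construct a function $J(x,z)\ge0$ whose integral over each relevant cell is at least $\frac12e^{7t-9}$, and whose integral over $\mathbb R^n$ has expectation at most $e^t\mathcal W(CK/\sigma)^2$. Because the cells are disjoint,
$$n_{\eta,t}(z)=2e^{9-7t}\int J(x,z)\,dx$$
then has both required properties.

Set
$$a=\sqrt{\eta/t},\qquad M=16e^{72/c},\qquad A=Ma,\qquad\beta=1/a^2 .$$
Let $T=\nabla N^*$, where $N^*$ is the convex conjugate. By strong convexity $T$ is 1-Lipschitz, and $k\in\partial N(y)$ if and only if $y=T(k)$.

For convex $q$, let $\partial_\eta q(x)$ be the set of $s$ such that $q(y)\ge q(x)+\langle s,y-x\rangle-\eta$ for all $y$. For $q=h_k$, this set lies in $K$. Define
$$\mathcal D_x=\partial_{3\eta}h_2(x)-\partial_{3\eta}h_1(x)\subseteq2K,$$
$$P(x)=\min_u\mathbb E\exp\big(-\beta[\psi(x+A\xi)-\psi(x)]+\langle u,\xi\rangle\big),$$
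$$J(x,z)=\frac1{P(x)}\sup_{k\in\mathcal D_x}\gamma_a\big(x-z-T(k)\big).$$
The supremum measures how nearly $x$ satisfies the optimality condition for $z$. The factor $1/P(x)$ compensates for the small volume of a thin cell.

### C.1 Every nearly optimal cell is heavy

**Lemma C.1.** If $\phi_z(x)\le\phi^*+\eta$ and $t$ is balanced at $x$, then the integral of $J(\cdot,z)$ over the cell of $x$ is at least $\frac12e^{7t-9}$.

*Proof.* **Optimality.** Choose $v\in\partial h_2(x)$. The convex function
$$Q(y)=N(y-z)+h_1(y)-h_2(x)-\langle v,y-x\rangle$$
is at least $\phi_z$ everywhere and equals it at $x$. Let $y$ minimize $Q$. There is $s\in\partial h_1(y)$ with $v-s\in\partial N(y-z)$. Strong convexity gives
$$\eta\ge Q(x)-Q(y)\ge\tfrac12|x-y|^2+\big[h_1(x)-h_1(y)-\langle s,x-y\rangle\big].$$
Hence $s\in\partial_\eta h_1(x)$, and $k=v-s$ satisfies
$$|x-z-T(k)|^2=|x-y|^2\le2\eta .$$

The gap $e(x')=h_1(x')+h_1^*(s)-\langle s,x'\rangle$ is nonnegative, and $e(x)\le\eta$. For $\|\delta\|_x\le c$,
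$$e(x+\delta)+e(x-\delta)\le2e(x)+D_x(\delta)\le3\eta .$$
So $s\in\partial_{3\eta}h_1(x+\delta)$. The same argument gives $v\in\partial_{3\eta}h_2(x+\delta)$. Thus $k\in\mathcal D_{x'}$ for every $x'$ in the cell.

**The Gaussian factor.** Let $L(r)=-\log\mathbb E\,e^{-r\|\xi\|_x}$ and $\theta=ta=\sqrt{t\eta}$. The density of $\nu_{x,t}$ is $e^{L(\theta)-t\|\delta\|_x}\gamma_a(\delta)$. Balance therefore gives $\Pr(\|a\xi\|_x\le c)\ge\frac12e^{-L(\theta)}$. By (F4),
$$\int_{\text{cell}}\gamma_a\big(x'-z-T(k)\big)\,dx'\ge\tfrac12e^{-t-L(\theta)}.\tag{4}$$

**The factor $1/P$.** For $x'$ in the cell, apply Lemma B.2 to $V(y)=\beta[\psi(x'+Ay/8)-\psi(x')]$. With parts 1 and 3 of Lemma 3.1 and $\beta\eta=t$, we obtain
$$P(x')\le\mathbb E\,e^{-\beta D_{x'}(A\xi/8)}\le e^t\,\mathbb E\,e^{-tA\|\xi\|_{x'}/8}\le e^{t-L(M\theta/16)}.\tag{5}$$

**Comparing the two scales.** By Lemma B.1, $rL'(r)$ is nondecreasing. At $r=\sqrt{t'\eta}$ it equals $t'\,\mathbb E_{\nu_{x,t'}}\|\delta\|_x$. If $t>1$, take $t'=t/2$. Balance shows that this expectation is at least $c/4$, so $\theta L'(\theta)\ge ct/8$. For every $t$ we therefore have $\theta L'(\theta)\ge c(t-1)/8$, and
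$$L(M\theta/16)-L(\theta)\ge\theta L'(\theta)\log(M/16)\ge9(t-1).$$
By (4) and (5), the integral of $J$ over the cell is at least $\frac12e^{-2t+9(t-1)}$. ∎

### C.2 The total weight is small on average

**Lemma C.2.** If $z\sim\mathcal N(\bar z,\sigma^2I)$, then $\mathbb E\int J(x,z)\,dx\le e^t\,\mathcal W(4M^2K/\sigma)^2$.

*Proof.* Translate so that $\bar z=0$. Put
$$\omega^2=\sigma^2+a^2,\qquad\Gamma(x)=\sup_{k\in2K}\gamma_\omega(x-T(k)),\qquad\mathcal E_x=\partial_{3\eta}\psi(x).$$

**Averaging over $z$.** For $m=x-T(k)$, we have the identity
$$\gamma_\sigma(z)\,\gamma_a(m-z)=\gamma_\omega(m)\,\gamma_{\sigma a/\omega}(z-\sigma^2m/\omega^2).$$
Take the supremum over $k\in\mathcal D_x$ and integrate in $z$. By (F1),
$$P(x)\,\mathbb E J(x,z)\le\Gamma(x)\,\mathcal W\Big(\frac{\sigma}{\omega a}T(\mathcal D_x)\Big)\le\Gamma(x)\,\mathcal W(\mathcal D_x/a).$$
Adding a fixed subgradient of $h_1$ at $x$ maps $\partial_{3\eta}h_2(x)$ into $\mathcal E_x$, and likewise with the indices exchanged. So $\mathcal D_x$ lies in a translate of $\mathcal E_x-\mathcal E_x$. By (F2),
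$$\mathbb E J(x,z)\le\Gamma(x)\,\frac{\mathcal W(4\mathcal E_x/a)}{P(x)}.\tag{6}$$

**A family of probability densities.** Let $\alpha=4/(aA)$. For $w\in\mathbb R^n$, let $\mu_w$ be the probability density
$$\mu_w(y)\ \propto\ \gamma_A(y-w)\,e^{-(\alpha+\beta)\psi(y)}.$$
We claim that for every $x$,
$$\frac{\mathcal W(4\mathcal E_x/a)}{P(x)}\le e^t\int\mu_w(x)\,dw.\tag{7}$$

Let $u$ attain the minimum in $P(x)$, and write $w=x+A(u+\zeta)$. With $\Delta=\psi(x+A\xi)-\psi(x)$,
$$\frac1{\mu_w(x)}=(2\pi A^2)^{n/2}\,\mathbb E\exp\big(\langle u+\zeta,\xi\rangle-(\alpha+\beta)\Delta\big).$$
For $s\in\mathcal E_x$ we have $\Delta\ge A\langle s,\xi\rangle-3\eta$. Use this on the term $\alpha\Delta$. The remaining weight $e^{\langle u,\xi\rangle-\beta\Delta}$ has total mass $P(x)$ and gives $\xi$ mean zero. So (F3) yields
$$\frac1{\mu_w(x)}\le(2\pi A^2)^{n/2}\,e^{3\alpha\eta}\,P(x)\,e^{|\zeta-4s/a|^2/2}.$$
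Here $3\alpha\eta=12t/M\le t$. Invert this bound, take the supremum over $s$, and integrate with $dw=A^nd\zeta$. This proves (7).

**Integrating over $x$.** By (6), (7) and Tonelli's theorem,
$$\mathbb E\int J(x,z)\,dx\le e^t\int\mathbb E_{x\sim\mu_w}\Gamma(x)\,dw .$$
For each $w$, (F5) couples $x\sim\mu_w$ with $\xi$ so that
$$x-w-A\xi\in2(\alpha+\beta)A^2K=(8M+2M^2)K\subseteq3M^2K .$$
Let $H=T(2K)+3M^2K$. Then
$$\mathbb E_{x\sim\mu_w}\Gamma(x)\le\mathbb E\sup_{v\in H}\gamma_\omega(w+A\xi-v).$$
The right side depends only on the law of $\xi$, and its integral over $w$ is $\mathcal W(H/\omega)$. The set $H/\omega$ is the image of $K\times K$ under a map with Lipschitz constant at most $4M^2/\sigma$. Now (F1) completes the proof of the lemma, and with it Theorem 3.2. ∎

## D Proof of Correctness for Algorithm 1

We prove Theorem 3.3: the algorithm succeeds on every input, and its cost is controlled by the functions $n_{\eta,t}$.

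**Sampling and testing.** The density of $\nu_{x,t}$ is even and log-concave. Its potential lies between $t|\delta|^2/2\eta$ and $t|\delta|^2/2\eta+4tR|\delta|/\eta$. By [19], it can be sampled within total variation $\epsilon'$ in a number of evaluations polynomial in $n$, $\log(2+tR^2/\eta)$ and $\log(1/\epsilon')$. We take $\epsilon'=e^{-5t}/4$.

To test a value of $t$, draw $O(\ell)$ samples and accept if at least $5/8$ of them satisfy $\|\delta\|_x\le c$. Call the test *wrong* if it accepts when the true probability is below $1/2$, or rejects when it is above $3/4$. Each test is wrong with probability at most $e^{-\ell}$. If none is wrong, the first accepted $t$ is balanced.

Integration by parts gives $\mathbb E_{\nu_{x,t}}[\,t|\delta|^2/\eta+t\|\delta\|_x\,]=n$. By Markov's inequality, we may accept without testing once $t\ge4n/c$.

There are $r=O(b+\log(2+R))$ rounds, and each multiplies the list size by at most $\ell e^{O(n)}$. So there are at most $(\ell e^{O(n)})^r$ tests in any run. For a polynomial $\ell$, the probability that some test is wrong, plus $re^{-\ell}$, is at most $2^{-b}$.

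**The invariant.** Fix a minimizer $x^*$ of $\phi_z$.

**Lemma D.1.** With probability at least $1-2^{-b}$, no test is wrong and the following hold at every level:

(I1) every listed $x$ has $\phi_z(x)\le\phi^*+\eta$;

(I2) the cells of the listed points are disjoint;

(I3) some listed $x$ has $\|x^*-x\|_x\le1/5$.

*Proof.* The function $h$ is $2R$-Lipschitz, and $N\ge\frac12|\cdot|^2$. Hence $|x^*-z|\le4R$ and $\phi_z(z)\le\phi^*+2R^2$. By part 1 of Lemma 3.1, the invariant holds at the start.

Assume it holds at level $\eta$. Let $x$ be as in (I3), and put $\delta^*=x^*-x$. On the segment from $x$ to $x^*$, the function $h$ is within $\eta/5$ of an affine function. Strong convexity at the midpoint gives
$$\phi^*\le\frac{\phi^*+\phi_z(x)}2+\frac{2\eta}5-\frac{|\delta^*|^2}8,$$
so $|\delta^*|^2\le8\eta$. By (F4), the triangle inequality and balance,
$$\nu_{x,t}(\|\delta-\delta^*\|_x\le c)\ge\tfrac12e^{-4t-t/5}\ge\tfrac12e^{-5t}.$$
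Except with probability $e^{-\ell}$, some sample $y$ therefore has $\|y-x^*\|_{x,\eta}\le c$.

From now on, use seminorms at level $\eta'=\eta/2$. Lemma 3.1 gives $\|y-x^*\|_{x^*}\le4c$, and then $\|x^*-y\|_y\le8c$. Thus $x^*$ is feasible when $y$ is recentered. On the feasible set, $h$ is within $8c\eta'$ of its linearization at $y$. The resulting candidate $x'$ satisfies
$$\phi_z(x')\le\phi^*+16c\eta'\le\phi^*+\eta'/2,\qquad\|x'-x^*\|_{x^*}\le32c .$$
So $x'$ survives pruning, and every survivor satisfies (I1).

Either $x'$ is listed, or some listed $x''$ has $\|x''-x'\|_{x'}\le5c$. In both cases there is a listed $x''$ with $\|x''-x^*\|_{x^*}\le42c$. Hence $\|x^*-x''\|_{x''}\le84c<1/5$, which is (I3).

Finally, suppose that the cells of two candidates $x_1,x_2$ meet. Applying part 3 of Lemma 3.1 through a common point gives $\|\cdot\|_{x_1}\le4\|\cdot\|_{x_2}$. Then $\|x_1-x_2\|_{x_1}\le5c$, and symmetrically. So they are not both listed, which is (I2). ∎

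By (I1) and (I3), the final list is nonempty and each of its points is a valid output.

**Running time.** On the event of Lemma D.1, Theorem 3.2 bounds the total number of candidates by
$$\sum_\eta\sum_t\lceil4\ell e^{5t}\rceil\,n_{\eta,t}(z).$$
Since $\sum_te^{-t}<1$, this sum has expectation $O(r\ell)\,\mathcal W(CK/\sigma)^2$. Thinning is quadratic in the number of candidates, and all other work is polynomial per candidate. Taking $X(z)$ to be this sum times a polynomial proves Theorem 3.3. ∎

**Remark on precision.** Seminorms are computed by bisection. Recentering minimizes a strongly convex function under the single convex constraint $D_y((x-y)/8c)\le\eta$, and the feasible set contains a ball of radius $2c\eta/R$. The ellipsoid method therefore applies. The proof tolerates an error $c\eta$ in objective values and an error $c/100$ in seminorms, with only a change of the constant $M$. So polynomially many digits suffice.

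## E Proofs about Piecewise Linear Neural Networks

### E.1 The decomposition

*Proof of Lemma 4.1.* We write each value $y$ computed by the network as $y^+-y^-$. Here $y^\pm$ are convex, with subgradients in a set $Z(y)$ that is a sum of multiples of the segments $[-w_k,w_k]$.

- For a first-layer pre-activation $y$, take $y^+=y$, $y^-=0$ and $Z(y)=[-w_k,w_k]$.
- For a ReLU, use $\max(y,0)=\max(y^+,y^-)-y^-$. The set $Z$ is unchanged, because it is convex.
- For $y=c_0+\sum_kc_ky_k$, let $y^+$ be $c_0$ plus the sum of $c_ky_k^+$ over $c_k>0$ and of $|c_k|y_k^-$ over $c_k<0$. Then $y^-=y^+-y$ has the same form with the signs exchanged. Take $Z(y)=\sum_k|c_k|Z(y_k)$.

For $\max(f_i-f_j,0)$, the half-lengths of the segments sum to at most $2B$. This bounds both the radius and the Gaussian width. All the segments lie in the row space of $W_1$. ∎

### E.2 The verifier

*Proof of Theorem 4.2.* If $g(z)\le0$, return $z$. Otherwise, let $N=\|\cdot\|_p^2/(2(p-1))$. This function is 1-strongly convex with respect to $\|\cdot\|_p$ [3], and hence with respect to $|\cdot|$.

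Run stages $\lambda=2^k$ for $k=-b,-b+1,\dots$. In each stage, apply Algorithm 1 to $h=\frac{\lambda}{p-1}\max(g_j,0)$ for every $j\ne i$. The best result is a point $\hat x$ with
$$\Phi_\lambda(\hat x)\le\min\Phi_\lambda+\eta,\qquad\eta=2^{-\operatorname{poly}(S,b,|k|)}.$$
Make the failure probability of stage $k$ at most $2^{-b-|k|-2}$, so that the total is below $2^{-b}$. Report the lower bound
$$\rho_-=\sqrt{2\max(\Phi_\lambda(\hat x)-\eta,0)}.$$

Next, let $j$ attain $g(\hat x)$, and let $\mathcal P$ be the closed polyhedron of an activation pattern of $\hat x$. If $\mathcal P\cap\{g_j\le0\}$ is nonempty, project $z$ onto it in $\ell_p$, and call the distance $\rho_+$. Halt with this projection if $\rho_+^2-\rho_-^2\le4^{-b}$. If no stage fails, then $\rho_-\le\rho\le\rho_+$ throughout.

*Halting.* We show that a stage with $\lambda\ge2\lambda^*$ halts. In such a stage,
$$\Phi_{\lambda/2}(\hat x)\ge\rho^2/2,\qquad\rho^2/2\le\Phi_\lambda(\hat x)\le\rho^2/2+\eta .$$
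It follows that
$$\rho_-^2\ge\rho^2-2\eta,\qquad g_j(\hat x)\le2\eta/\lambda,\qquad\|\hat x-z\|_p\le\rho+\sqrt{2\eta}.$$

The minimum of $\max(g_j,0)$ on $\mathcal P$ is the value of a linear program of bit length $\operatorname{poly}(S)$. It is either zero or at least $2^{-\operatorname{poly}(S)}$, so for our $\eta$ it is zero. Hoffman's bound [15] now puts $\hat x$ within $2^{\operatorname{poly}(S)}\eta/\lambda$ of $\mathcal P\cap\{g_j\le0\}$.

Also $\rho^2/2\le\lambda g(z)\le2\lambda B\rho$, because $g$ is $2B$-Lipschitz. So $\rho\le4\lambda B$. These estimates give $\rho_+^2-\rho_-^2\le4^{-b}$ when the polynomial defining $\eta$ is large enough.

The same dichotomy, applied to each of the finitely many pairs $(\mathcal P,j)$, shows that $\lambda^*$ is finite whenever $\rho$ is. This proves part 1.

*Running time.* If $\lambda^*\le\Lambda$, only stages with $\lambda\le4\Lambda$ are run. The label $i$ depends on $z$, so we sum the functions $X(z)$ of Theorem 3.3 over these stages and over all ordered pairs $(i,j)$. Lemma 4.1, the two bounds in (2), and Markov's inequality give part 2.

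*Exactness for $p=2$.* Each of $\rho^2$ and $\rho_+^2$ is the squared distance from $z$ to the affine hull of a face of some $\mathcal P\cap\{f_i\le f_j\}$. These squared distances form a fixed family of $2^{\operatorname{poly}(S)}$ polynomials in $z$. They have degree at most two and rational coefficients of $\operatorname{poly}(S)$ bits.

Let $q\ne0$ be a difference of two of them. If $q$ is constant, then $|q|>4^{-b}$. Otherwise there is a direction $e_k$ or $e_k+e_l$ along which $q$ has degree one or two, with a constant leading coefficient of magnitude at least $2^{-\operatorname{poly}(S)}$. Conditioning on the line through $z$ in that direction gives
$$\Pr(|q(z)|\le4^{-b})\le2^{\operatorname{poly}(S)-b}/\sigma .$$
By a union bound, outside an event of probability $\varepsilon$, the inequality $\rho_+^2-\rho^2\le4^{-b}$ forces $\rho_+=\rho$. This proves part 3. ∎

### E.3 The penalty parameter

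*Proof of Lemma 4.3.* For part 1, let $r=\|x-z\|_p<\rho$. Then
$$(\rho^2-r^2)/2\le\rho(\rho-r)\le\rho\operatorname{dist}_p(x,\{g\le0\})\le\rho\,g(x)/s .$$

For part 2, let $u(\tau)=\frac12\operatorname{dist}_p(z,\{g\le\tau\})^2$ for $\tau\ge0$, and let $u(\tau)=\rho^2/2$ for $\tau<0$. This function is nonincreasing and nonnegative, and $\frac12\|x-z\|_p^2\ge u(g(x))$.

If the margin $g-\tau$ has $\lambda^*>\Lambda$, then some $\tau'=g(x)>\tau$ satisfies $u(\tau)-u(\tau')>\Lambda(\tau'-\tau)$. So $\tau$ lies in an open interval over which $u$ drops by more than $\Lambda$ times the length. Any finite family of such intervals has a subfamily with the same union in which each point is covered at most twice. The total length of this subfamily is at most $2u(0)/\Lambda=\rho^2/\Lambda$. By compactness, the union of all such intervals has at most this measure. ∎

## F Proofs of the Lower Bounds

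We prove Theorem 5.1. Every classifier below has logits $(g,0)$, and $z\sim\mathcal N(0,\sigma^2I)$.

In each construction we give a checkable event of probability at least $1/\operatorname{poly}$. On this event the relevant parameters are bounded as stated, and an inverse-polynomial approximation of $\rho$ decides a satisfiability instance. The reduction samples $z$ conditioned on the event and runs the supposed algorithm with a time limit. It takes $\varepsilon$ and $2^{-b}$ much smaller than both the probability of the event and the gap in $\rho$.

**The gadget.** Take a 3-CNF formula with $d$ variables and $m$ clauses, where $d$ is large. For $r>0$ define
$$H(y)=\frac1m\sum_{\text{clauses}}\min\Big(r,\sum_{\text{literals}}\max(\pm y_k,0)\Big),$$
where the signs are those of the literals. This nonnegative function has two hidden layers and path norm $O(1)$. If the formula is satisfiable, then $H=r$ at some point of $\{\pm r\}^d$. If every assignment falsifies an $\iota$ fraction of the clauses, then $H\le(1-\iota)r$ everywhere. For any unsatisfiable formula we may take $\iota=1/m$.

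We also need a periodic version. Let $\zeta$ be a sawtooth on $[-d,d]$ with slopes $\pm1$ and range $[-r,r]$, constant outside that interval. Its size and path norm are $O(d/r)$. Put
$$\tilde H(x)=\frac rd\,H(\zeta(x_1),\dots,\zeta(x_d)),\qquad\mu=\frac{r^2}d .$$
Then $\tilde H$ has path norm $O(1)$. In the unsatisfiable case, $\tilde H\le\mu-\mu/m$. In the satisfiable case, if all $|z_k|\le d-1$, the value $\mu$ is reached by increasing each of $z_1,\dots,z_d$ by at most $4r$. We include this condition in the events for parts 1 and 2. In parts 1 to 3, $\sigma=1$.

**Part 1, $p>2$.** Let $g=5-x_0-\tilde H$, and require $a=5-z_0\in[2,8]$. Lemma 4.3 with $s=1$ gives $\lambda^*\le8$.

In the unsatisfiable case, $\rho\ge a-\mu+\mu/m$. In the satisfiable case, $\rho^p\le(a-\mu)^p+d(4r)^p$, so $\rho\le a-\mu+d(4r)^p$. Since $p>2$, a polynomially small $r$ gives $d(4r)^p\le\mu/(2m)$. For $p=\infty$, use the same $r$ as for $p=3$.

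**Part 1, $p=1$.** Let $q=\lceil\sqrt{d+1}\rceil$, $r=1/(8d^2)$, and
$$g=-\frac1q\Big(\sum_{k=0}^dx_k+\tilde H\Big).$$
The path norm is $O(1)$. Require $a=-\sum_kz_k\in[1/d,2/d]$, an event of probability $\Omega(d^{-3/2})$. Lemma 4.3 with $s=1/q$ gives $\lambda^*\le aq\le8$.

In the unsatisfiable case, $\rho\ge a-\mu+\mu/m$. In the satisfiable case, increase $z_1,\dots,z_d$ to reach $\tilde H=\mu$. This costs at most $4dr\le a-\mu$. Then increase $z_0$ until the total cost is $a-\mu$. The resulting point is adversarial, so $\rho\le a-\mu$.

**Part 2.** Let $r=1/(8d)$ and
$$g=\max(5-x_0,0)-\max(x_0-10,0)+\mu-\frac{\mu}{2m}-\tilde H .$$
Require $a=5-z_0\in[2,8]$. Then $\rho\le a+6\le14$. In the satisfiable case, $\rho\le a+1$. In the unsatisfiable case, $g>0$ whenever $x_0\le10$, so $\rho\ge a+5$.

**Part 3.** Let $D=(4dm)^{10}$, $w=D^{-0.9}$ and $r=w/\sqrt D$. Let $\chi$ be the odd piecewise linear function that is the identity on $[-w,w]$, returns linearly to zero at $\pm2w$, and vanishes beyond. It uses four ReLUs. Give variable $k$ its own group of $D$ input coordinates, and put
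$$y_k=D^{-1/2}\sum_{l\in\text{group }k}\chi(x_l),\qquad g=5-x_0-H(y).$$
The first two weight matrices have spectral norm $O(1)$. The clause layer of $H$ has norm $O(\sqrt m)$ and its output layer has norm $O(1/\sqrt m)$, so rescaling makes both $O(1)$. The coordinate $x_0$ passes through a separate channel of norm $O(1)$.

Require that $a=5-z_0\in[2,8]$, and that each group has between $1$ and $4D^{0.1}$ coordinates of $z$ in $[-2w,2w]$. By Chernoff's bound, this event has constant probability. On it, $\lambda^*\le8$.

In the satisfiable case, move one such coordinate per group to $\pm w$, following a satisfying assignment, and move the others to zero. This gives
$$\rho^2\le(a-r)^2+36dD^{-1.7}\le(a-r)^2+r/m .$$
In the unsatisfiable case, $\rho^2\ge(a-r+r/m)^2\ge(a-r)^2+2r/m$.

**Parts 4 and 5.** Let $g=1-x_0-H(x_1,\dots,x_d)$ and $\sigma=r=\iota/(20d)$. Require $a=1-z_0\in[1/2,2]$ and $|(z_1,\dots,z_d)|\le2r\sqrt d$. This event has constant probability, and on it $\lambda^*\le2$.

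In the satisfiable case,
$$\rho^2\le(a-r)^2+9dr^2=(a-r)^2+0.45\,\iota r .$$
If every assignment falsifies an $\iota$ fraction of the clauses, then
$$\rho^2\ge(a-r+\iota r)^2\ge(a-r)^2+0.9\,\iota r .$$
Taking $\iota=1/m$ proves part 4, since $\Lambda=2$ and $B=O(1)$. For constant $\iota$ we have $\Lambda B/\sigma=\Theta(d)$. A factor $\exp(o(\Lambda B/\sigma))$ would then give a $2^{o(d)}$-time algorithm for the gap problem, which proves part 5. ∎
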